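\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Moments of Constant Order Suffice for Spectral Inference\\ in Hidden semi-Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden semi-Markov models (HSMMs) extend hidden Markov models by giving each hidden state its own duration distribution. With $n_x$ states and maximum duration $n_d$, spectral inference needs a matrix of conditional observation probabilities of rank $n_xn_d$. Melnyk and Banerjee build it from the joint distribution of $\lceil 1+\log n_d/\log n_x\rceil$ observations. We show that stacked distributions of \emph{two} adjacent observations suffice for all duration distributions, with a condition number at most linear in $n_d$. Sequence probabilities can therefore be computed from moments of order five. We also show that a single joint distribution cannot match this, and that the logarithmic rank theorem is false as stated: some models satisfying its hypotheses need more than $\sqrt{n_d}/3$ observations, wherever these are placed. The theorem does hold for almost all parameters, as a special case of an exact rank formula for arbitrary observation times.
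\end{abstract}

\section{Introduction}

In a hidden semi-Markov model (HSMM), the time spent in a hidden state is drawn from a distribution attached to that state. This removes the geometric durations imposed by a hidden Markov model (HMM), which is useful in speech processing, activity recognition and anomaly detection \cite{yu}. We consider \emph{inference}: given training sequences, compute the probability of a new sequence.

Spectral algorithms do this directly from moments of the observations and avoid the local optima of expectation maximization. Hsu, Kakade and Zhang \cite{hkz} used moments of order three for HMMs, and Parikh et al.\ \cite{parikh} treated latent junction trees. The work closest to ours is that of Melnyk and Banerjee \cite{mb}. For an HSMM with $n_x$ states and maximum duration $n_d$, their main theorem states that the joint distribution of
\[
\ell_*=\lceil 1+\log n_d/\log n_x\rceil
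\]
suitably spaced future observations, given the state and its remaining duration, has full rank $n_xn_d$. Their algorithm then uses moments of order $2\ell_*+1$.

An HSMM is also an HMM with $n_xn_d$ states, and rank theorems are known for HMMs with more states than symbols. They assume generic \cite{amr,hgkd}, random \cite{sklv} or randomly perturbed \cite{bcpv} emissions. They do not cover HSMMs, in which every emission distribution is repeated $n_d$ times.

This paper makes two contributions.
\begin{itemize}
\item We lower the order of the moments from \emph{logarithmic} to \emph{constant}. Stacking the distributions of adjacent pairs gives rank $n_xn_d$ under weaker assumptions than those of \cite{mb}, with an explicit conditioning bound. We also determine exactly when single observations can replace pairs.
\item We analyze the single joint distribution used in \cite{mb}. In the worst case it needs $\Omega(\sqrt{n_d})$ observations, so no change of spacing repairs the logarithmic theorem. We find its generic rank for every spacing, and we give an eigenvalue condition under which $1+\lceil\log_2 n_d\rceil$ observations suffice, a bound that is sharp.
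\end{itemize}

Several ingredients are borrowed. The operator formula of Section~\ref{sec:alg} is that of \cite{hkz}, with features of the past and future as in \cite{sbg,bsg}. Stacking over lags is standard in subspace identification \cite{vodm}, and correlations at many lags were used for HMMs in \cite{mattila}. We use the classical Markov renewal equation \cite{bl}. Proving generic rank from a witness follows \cite{amr}, and a cyclic witness appears in \cite{hgkd}. Eigenvalue ratios that are roots of unity are a known obstacle in sampled linear systems \cite{ps}. What is new here is the rank analysis.

Sections~\ref{sec:not} and~\ref{sec:prob} set up the problem, and Section~\ref{sec:alg} reduces inference to two rank conditions. Section~\ref{sec:rank} states the rank theorems and proves the main one. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes. The remaining proofs are in the Appendix.

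\section{Notation and Preliminaries}\label{sec:not}

We write $[k]=\{1,\dots,k\}$, $e_i$ for a unit vector, $\one$ for the all-ones vector and $M^+$ for the pseudoinverse. The \emph{order} of a moment is the number of observations it involves.

\textbf{Conditioning.} Let $\sigma(M)=\min_{\|v\|_1=1}\|Mv\|_1$. It is positive exactly when $M$ has full column rank. Applying $M$ to one mode at a time shows that $\sigma(M\otimes M)\ge\sigma(M)^2$.

\textbf{Genericity.} A polynomial that is nonzero at one point of a polytope is nonzero at almost every point of it, for Lebesgue measure on its affine hull. The same therefore holds for a lower bound on the rank of a matrix with polynomial entries.

\textbf{Sequences.} Laurent polynomials in $z$ act on two-sided sequences by $(zu)(t)=u(t-1)$. An \emph{exponential polynomial} is a finite sum $\sum_\lambda p_\lambda(t)\lambda^t$ with polynomials $p_\lambda$ and nonzero complex \emph{bases} $\lambda$. This representation is unique. The Skolem--Mahler--Lech theorem \cite{lech} states that the zeros of an exponential polynomial in $\mathbb N$ form the union of a finite set and finitely many infinite arithmetic progressions.

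\section{Problem Formulation}\label{sec:prob}

An HSMM has observations $o_t\in[n_o]$, hidden states $x_t\in[n_x]$ and counters $d_t\in[n_d]$, where $n_x,n_d\ge2$. Its parameters are column-stochastic matrices $X\in\R^{n_x\times n_x}$, $D\in\R^{n_d\times n_x}$ and $O\in\R^{n_o\times n_x}$. If $d_t>1$, the state is kept and the counter decreases by one. If $d_t=1$, the next state is drawn from column $x_t$ of $X$, and then the next counter from column $x_{t+1}$ of $D$. The observation $o_t$ is drawn from column $x_t$ of $O$. In proofs we abbreviate $n=n_x$ and $m=n_d$.

\subsection{HSMM in Matrix Notation}

The pair $s_t=(x_t,d_t)$ is a Markov chain. Its transition matrix $V$ is given by
\[
Ve_{x,d}=e_{x,d-1}\quad(d>1),\qquad Ve_{x,1}=\sum_yX_{yx}\delta_y,\qquad\text{where }\delta_y=\sum_dD_{dy}e_{y,d}.
\]
The distribution $\mu$ of $s_1$ is arbitrary unless stated otherwise. The duration and \emph{survival} polynomials of state $x$ are
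\[
D_x(z)=\sum_{d=1}^{n_d}D_{dx}z^d,\qquad
\bar D_x(z)=\frac{1-D_x(z)}{1-z}=\sum_{d=1}^{n_d}\Big(\sum_{d'\ge d}D_{d'x}\Big)z^{d-1},
\]
and we put $D(z)=\diag(D_x(z))$. We refer to the assumptions of \cite{mb}, reading the first in its strongest sense.

\medskip\noindent\textbf{Assumptions}
\begin{itemize}
\item[A1.] $X$ is invertible and all its entries are positive.
\item[A2.] All entries of $D$ are positive.
\item[A3.] $O$ has rank $n_x$.
\end{itemize}
Under A1, the kernel of $X-I$ is spanned by a positive probability vector $\nu$. Under A1 and A2, $V$ is invertible, because its range contains every $\delta_y$ and every $e_{x,d}$ with $d<n_d$.

A \emph{schedule} is a set $S=\{0=t_1<\dots<t_\ell\}$ of integers. Its \emph{gaps}, numbered from the right, are $g_k=t_{\ell-k+1}-t_{\ell-k}$. Define
\[
F_S=p(o_{t+t_1},\dots,o_{t+t_\ell}\mid s_t)\in\R^{n_o^\ell\times n_xn_d}.
\]
Under A1 and A2, delaying all the observations multiplies $F_S$ by a power of $V$ and preserves its rank. So does conditioning on $(x_{t-1},d_{t-2})$, as is done in \cite{mb}: this multiplies $F_S$ by $V$ and by the invertible matrix obtained from $V$ on replacing $X$ with $I$. Theorem~1 of \cite{mb} thus asserts that A1--A3 imply
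\begin{equation}\label{eq:mb}
\rank F_S=\min(n_x^\ell,\,n_xn_d)\quad\text{when}\quad g_k=\min(n_x^k,n_d)-n_x^{k-1},\quad \ell\le\ell_* .
\end{equation}

\subsection{Summary of Results}

The table shows how many observations must enter one joint distribution to reach rank $n_xn_d$. Assumptions A1--A3 are in force except in the first row. A model is \emph{non-resonant} if no ratio of two distinct eigenvalues of $V$ is a root of unity.

\begin{center}\small
\begin{tabular}{|l|l|l|c|}\hline
Construction & Models & Observations & Theorem\\\hline
stack & A3 and all $X_{xx}<1$ & $2$ suffice & \ref{thm:main}\\
stack & coprime survival polynomials & $1$ suffices & \ref{thm:single}\\
one schedule, $t_\ell<n_d$ & worst case & exactly $n_d$ & \ref{thm:lower}(a)\\
one schedule & worst case, $n_x\ge3$ & between $\sqrt{n_d}/3$ and $n_d$ & \ref{thm:lower}(b)\\
one schedule & almost all & exactly $\ell_*$ & \ref{thm:generic}\\
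one schedule & worst non-resonant case & exactly $1+\lceil\log_2n_d\rceil$ & \ref{thm:nonres}\\\hline
\end{tabular}
\end{center}

\section{Spectral Algorithm with Stacked Moments}\label{sec:alg}

\subsection{Observable Representation}

We describe the future by a vector $\phi_t$ and the past by a vector $\psi_t$, in one of two ways.
\begin{itemize}
\item \emph{Pair features.} The vector $\phi_t$ stacks $e_{o_{t+j-1}}\otimes e_{o_{t+j}}$ for $1\le j<n_d$, and $\psi_t$ stacks $e_{o_{t-j-1}}\otimes e_{o_{t-j}}$ for $1\le j\le n_d$.
\item \emph{Single features.} The vector $\phi_t$ stacks $e_{o_{t+j}}$ for $0\le j<n_xn_d$, and $\psi_t$ stacks $e_{o_{t-j}}$ for $1\le j\le n_xn_d$.
\end{itemize}
Let $F$ have columns $\E[\phi_t\mid s_t=s]$, and let $G=\E[e_{s_t}\psi_t^\top]$. Let $\Lambda_o$ be diagonal with entry $O_{ox}$ at $(x,d)$. The observations before time $t$ are independent of the others given $s_t$, so
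\[
M:=\E[\phi_t\psi_t^\top]=FG,\qquad M_o:=\E[\phi_{t+1}1\{o_t=o\}\psi_t^\top]=FV\Lambda_oG .
\]
Put $b_1=\E[\phi_1]=F\mu$. Let $b_\infty$ be the indicator of the first block of $\phi_t$, so that $b_\infty^\top F=\one^\top$. Suppose that
\begin{equation}\label{eq:ranks}
\rank F=\rank G=n_xn_d .
\end{equation}
Then $M^+=G^+F^+$, and $B_o:=M_oM^+$ equals $FV\Lambda_oF^+$. Since $F^+F=I$, we obtain for every $T$
\begin{equation}\label{eq:rep}
p(o_1,\dots,o_T)=\one^\top V\Lambda_{o_T}\cdots V\Lambda_{o_1}\mu=b_\infty^\top B_{o_T}\cdots B_{o_1}b_1 .
\end{equation}

\subsection{Estimation from Data}

In the learning phase, estimate $M$, $M_o$ and $b_1$ by averaging over independent training sequences. Truncate the estimate of $M$ to its $n_xn_d$ largest singular values and form the matrices $B_o$. In the inference phase, evaluate \eqref{eq:rep}. The truncated pseudoinverse is continuous at a matrix of rank $n_xn_d$, so under \eqref{eq:ranks} the output converges almost surely to the true probability.

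With pair features, the moment matrices have at most $n_o^2n_d$ rows and columns. Those of \cite{mb} have $n_o^{\ell_*}\ge n_o\,n_d^{\log n_o/\log n_x}$, which is superlinear in $n_d$ whenever $n_o>n_x$.

\section{Rank Analysis of Observable Moments}\label{sec:rank}

It remains to establish \eqref{eq:ranks}. The following is our main result.

\begin{theorem}\label{thm:main}
Use pair features, and let $\gamma=\min_x(1-X_{xx})$.
\begin{itemize}
\item[(a)] If A3 holds and $\gamma>0$, then for every $D$ the matrix $F$ has rank $n_xn_d$, and
\[
\frac{\gamma\,\sigma(O)^2}{5}\,\|v\|_1\le\|Fv\|_1\le(n_d-1)\|v\|_1\qquad\text{for all }v\in\R^{n_xn_d}.
\]
\item[(b)] If A1--A3 hold and $t\ge2n_d+2$, then $G$ has rank $n_xn_d$ for every initial distribution.
\end{itemize}
\end{theorem}

Part (a) needs neither A1 nor A2, and its lower bound does not depend on $n_d$ or $D$. The condition $\gamma>0$ is necessary: if $X_{xx}=1$, the counter of state $x$ has no effect on any observation. The next result shows that pairs cannot always be replaced by single observations.

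\begin{theorem}\label{thm:single}
Assume A1--A3, use single features, and let $\Gamma=\gcd(\bar D_1,\dots,\bar D_{n_x})$. Then $\rank F=n_xn_d-\deg\Gamma$, and further lags do not increase this rank. If $\deg\Gamma=0$, the process is stationary and $t>n_xn_d$, then also $\rank G=n_xn_d$.
\end{theorem}

For instance, if all states share one duration distribution, single features fall short by $n_d-1$. Counting the observations in an entry of $M_o$ gives the following.

\begin{corollary}
Under A1--A3, formula \eqref{eq:rep} computes the probability of every sequence from moments of order at most five of the first $3n_d+2$ observations. For a stationary model whose survival polynomials have no common root, moments of order at most three suffice.
\end{corollary}

\subsection{Rank Structure of the Stacked Matrices}

A change of state reveals that a counter has just expired. Adjacent pairs therefore measure the rate of expiry at each time, and the renewal equation recovers the initial counter from these rates.

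\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Split $v$ into blocks $v_d=v(\cdot,d)\in\R^n$, and let $\mathsf D_d=\diag(D_{d1},\dots,D_{dn})$. Both are taken to be zero for $d>m$. For $j\ge1$ put $q_j=(V^{j-1}v)_1$. The definition of $V$ gives $(V^jv)_d=(V^{j-1}v)_{d+1}+\mathsf D_dXq_j$. Iterating,
\begin{equation}\label{eq:renew}
q_j=v_j+\sum_{i=1}^{j-1}\mathsf D_{j-i}Xq_i .
\end{equation}
Every vector $q$ satisfies $\sum_d\|\mathsf D_dXq\|_1=\|Xq\|_1\le\|q\|_1$. Solving \eqref{eq:renew} for $v_j$ and summing therefore gives
\begin{equation}\label{eq:vq}
\sum_{j<m}\|v_j\|_1\le2\sum_{j<m}\|q_j\|_1 .
\end{equation}
Define vectors $H_j\in\R^{n^2}$ and a number $\eta$ by
\[
H_j(x,y)=\sum_sv(s)\,p(x_{t+j-1}=x,\ x_{t+j}=y\mid s_t=s),\qquad \eta=\sum_{j<m}\|H_j\|_1 .
\]
Block $j$ of $Fv$ is $(O\otimes O)H_j$, so $\|Fv\|_1\ge\sigma(O)^2\eta$.

The state can change only when the counter equals one. Hence $H_j(x,y)=X_{yx}q_j(x)$ for $y\ne x$, and $\|H_j\|_1\ge\gamma\|q_j\|_1$. By \eqref{eq:vq}, $\sum_{j<m}\|v_j\|_1\le2\eta/\gamma$. Also $\sum_yH_1(\cdot,y)=\sum_{d\le m}v_d$, so $\|v_m\|_1\le\eta+2\eta/\gamma$. Altogether $\|v\|_1\le5\eta/\gamma$, which proves the lower bound. The upper bound holds because $F$ consists of $m-1$ column-stochastic blocks.

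(b) Block $j$ of $G$ is $\E[e_{s_t}(e_{x_{t-j-1}}\otimes e_{x_{t-j}})^\top](O\otimes O)^\top$. By A3, its column space is that of the first factor. For $y\ne x$, column $(y,x)$ of this factor is
\[
p(x_{t-j-1}=y,\ x_{t-j}=x)\,V^j\delta_x .
\]
The scalar is positive. Indeed, the first counter reaches one by time $m$, so by A1 and A2 the pair $(y,1)$ has positive probability at every time from $m+1$ on, and $t-j-1\ge m+1$.

Since $V$ is invertible, it suffices to show that the vectors $V^j\delta_x$ with $0\le j<m$ and $x\in[n]$ span $\R^{nm}$. Define $N$ by $Ne_{x,d}=e_{x,d-1}$ for $d>1$ and $Ne_{x,1}=0$. The range of $V-N$ lies in the span of the $\delta_y$. By induction on $k$, the families $\{V^j\delta_x\}_{j\le k,\,x\in[n]}$ and $\{N^j\delta_x\}_{j\le k,\,x\in[n]}$ have the same span. The vector $N^j\delta_x$ is supported on $\{x\}\times[m-j]$ and has entry $D_{mx}>0$ at $(x,m-j)$. So for $k=m-1$ the second family is a basis.
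\end{proof}

\subsection{Rank Structure of a Single Schedule}

Each pair distribution is a marginal of $F_{\{0,\dots,n_d-1\}}$. Theorem~\ref{thm:main} thus recovers the fact that $n_d$ consecutive observations suffice \cite[Corollary~3]{mb}. In the worst case, this number cannot be reduced to a logarithm.

\begin{theorem}\label{thm:lower}
Let $O$ satisfy A3.
\begin{itemize}
\item[(a)] For every $X$ satisfying A1 there is a $D$ satisfying A2 such that every schedule of $\ell$ times with $t_\ell<n_d$ has $\rank F_S\le n_xn_d-(n_d-\ell)$.
\item[(b)] For all $n_x\ge3$ and $n_d\ge2$ there are $X,D$ satisfying A1 and A2 such that \emph{every} schedule of $\ell$ times has $\rank F_S\le n_x\,\ell\,(9\ell-8)$. Full rank then requires $\ell>\sqrt{n_d}/3$.
\end{itemize}
\end{theorem}

Part (a) contradicts \eqref{eq:mb} whenever $\ell_*<n_d$. It also shows that no stack confined to $n_d$ consecutive times can omit one of them and still work for all models. Part (b) rules out a logarithmic schedule even if its span is unlimited and it is chosen with knowledge of the parameters. Such models are exceptional, however.

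\begin{theorem}\label{thm:generic}
Let $O$ satisfy A3 and let $S$ be any schedule, with gaps $g_1,\dots,g_{\ell-1}$. Define
\[
r_1=1,\qquad r_{k+1}=\min(n_xr_k,\ r_k+g_k,\ n_d).
\]
Then $\rank F_S\le n_xr_\ell$ for all $(X,D)$, with equality for almost all $(X,D)$.
\end{theorem}

The gaps in \eqref{eq:mb} give $r_k=\min(n_x^{k-1},n_d)$, so \eqref{eq:mb} holds almost everywhere. A generic statement says nothing about models with tied parameters. The last theorem applies to these as well, provided they are non-resonant.

\begin{theorem}\label{thm:nonres}
Consider a non-resonant model satisfying A1--A3. If $g_1,g_2,\dots$ are chosen in turn, each outside a finite set depending on the model and the earlier gaps, then
\[
\rank F_S\ge n_x\min(2^{\ell-1},n_d).
\]
For all $n_x,n_d\ge2$ there is such a model in which no schedule of $\ell$ times exceeds this rank.
\end{theorem}

\section{Examples}\label{sec:ex}

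\textbf{A small counterexample.} Take $n_x=2$, $n_d=4$, $O=I$ and
\[
X=\frac13\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad
D^\top=\begin{pmatrix}1/2&1/4&1/8&1/8\\1/4&3/16&9/64&27/64\end{pmatrix}.
\]
Statement \eqref{eq:mb} predicts rank $8$ for $S=\{0,2,3\}$. But whether $s_t=(1,1)$ or $s_t=(1,2)$, the pair $(x_{t+2},x_{t+3})$ takes the values $11,12,21,22$ with probabilities $\frac29,\frac19,\frac19,\frac59$. Two columns of $F_S$ therefore coincide. Pair features give $\sigma(F)\ge2/15$.

\textbf{The order of the gaps.} Take $n_x=3$ and $n_d=20$. The schedule $\{0,11,17,19\}$ of \cite{mb} has $(r_k)=(1,3,9,20)$ and generic rank $60$. Its mirror image $\{0,2,8,19\}$ has $(r_k)=(1,3,9,11)$ and generic rank $33$.

\textbf{Size of the moments.} For $n_x=2$, $n_o=8$ and $n_d=64$, the construction of \cite{mb} uses moments of order $15$, and $F_S$ has $8^7=2{,}097{,}152$ rows. Pair features use order $5$, and $F$ has $4{,}032$ rows. The stack can have more rows than $F_S$ when $n_o$ is close to $n_x$ or $n_d$ is small.

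\section{Conclusion}\label{sec:con}

Stacked pairs of adjacent observations give an exact observable representation of every HSMM satisfying A1--A3, from moments whose order does not depend on the maximum duration. A single joint distribution of logarithmic order works for generic and for non-resonant models, but not for all models.

Two questions remain. We have not located the worst-case size of an unrestricted schedule between $\sqrt{n_d}/3$ and $n_d$, and this lower bound leaves out $n_x=2$. Also, our conditioning bound concerns $F$ only. A finite-sample analysis of the algorithm would have to control $G$ as well.

\appendix
\section{Analysis of Rank Structure}

We regard a row of a matrix conditioned on $s_t$ as a function $f$ on $[n]\times[m]$. Put $P=V^\top$, so that $(P^gf)(s)=\E[f(s_{t+g})\mid s_t=s]$. We begin with two auxiliary results. The first restates, for row spaces, the Khatri--Rao recursion of \cite{mb}.

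\begin{lemma}\label{lem:rows}
Let $W_{1,x}$ be the space of constant functions on $[m]$, and define
\[
W_k=\{f: f(x,\cdot)\in W_{k,x}\text{ for all }x\},\qquad W_{k+1,x}=\{(P^{g_k}f)(x,\cdot):f\in W_k\}.
\]
Under A3, $\rank F_S=\sum_x\dim W_{\ell,x}$.
\end{lemma}

\begin{proof}
We have $F_S=O^{\otimes\ell}T_S$, where $T_S=p(x_{t+t_1},\dots,x_{t+t_\ell}\mid s_t)$. By A3 the two matrices have equal rank. For $\ell=1$ the rows of $T_S$ are the indicators of the sets $\{x\}\times[m]$. Adding a time $g$ steps before the first replaces each row $f$ by the $n$ products of $P^gf$ with these indicators, by the Markov property. Hence the row space of $T_S$ is $W_\ell$.
\end{proof}

\begin{lemma}\label{lem:seq}
Assume A1 and A2. Given $f$, define $u:\mathbb Z\to\R^n$ by $u_x(t)=(P^tf)(x,1)$. Then
\[
(P^gf)(x,d)=u_x(g+1-d)\quad(g\in\mathbb Z),\qquad u=X^\top D(z)u .
\]
\end{lemma}

\begin{proof}
For the first identity, apply $(P^gf)(x,d)=(P^{g-1}f)(x,d-1)$ a total of $d-1$ times. For the second,
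\[
u_x(t)=\sum_{y,d}X_{yx}D_{dy}(P^{t-1}f)(y,d)=\sum_{y,d}X_{yx}D_{dy}u_y(t-d).\qedhere
\]
\end{proof}

\subsection{Analysis of Single Features}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Keep the notation of \eqref{eq:renew}, and let $p_j=\sum_d(V^jv)_d$. By A3 and the Cayley--Hamilton theorem, $Fv=0$ if and only if $p_j=0$ for all $j\ge0$. In particular, further lags do not change the kernel. Since $p_j-p_{j-1}=(X-I)q_j$, the condition says that $p_0=0$ and that every $q_j$ is a multiple of $\nu$.

Put $\hat v(z)=\sum_dv_dz^d$ and $\hat q(z)=\sum_jq_jz^j$. By \eqref{eq:renew}, $\hat v=(I-D(z)X)\hat q$, and this matrix is invertible over formal power series. Thus $\hat q=z\,c(z)\nu$ for a scalar power series $c$ if and only if
\[
\hat v_x=z(1-z)\nu_x\bar D_x\,c\qquad\text{for all }x.
\]
The condition $p_0=0$ says that $1-z$ divides each polynomial $\hat v_x$. So the kernel of $F$ is isomorphic to the space of power series $c$ for which every $\bar D_xc$ is a polynomial of degree at most $m-2$. For such $c$, B\'ezout's identity shows that $\Gamma c$ is a polynomial. Its degree is less than $\deg\Gamma$, because $\deg\bar D_x=m-1$. Conversely, every polynomial of degree less than $\deg\Gamma$ arises in this way, since $\Gamma(0)\ne0$. Hence the kernel has dimension $\deg\Gamma$.

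We turn to $G$. Substitution into $V\mu=\mu$ shows that the stationary distribution is $\mu(x,d)\propto\nu_x\sum_{d'\ge d}D_{d'x}$. Let $\mu_x$ agree with $\mu$ on $\{x\}\times[m]$ and vanish elsewhere. By A3, the column space of $G$ is spanned by the vectors $V^j\mu_x$ with $1\le j\le nm$.

Let $f$ be orthogonal to these vectors. By Cayley--Hamilton and the invertibility of $V$, it is orthogonal to $V^j\mu_x$ for all $j\in\mathbb Z$. In the notation of Lemma~\ref{lem:seq}, this means $\bar D_x(z)u_x=0$ for all $x$. Multiplying by $1-z$ gives $D(z)u=u$, and so $u=X^\top u$. By A1, all coordinates $u_x$ are then the same sequence. This sequence is annihilated by every $\bar D_x$, hence by $\Gamma$. If $\deg\Gamma=0$, it vanishes and $f=0$.
\end{proof}

\subsection{Analysis of the Worst Case}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\theta_y=c\,\nu_y/X_{y1}$, with $c>0$ so small that all $\theta_y<1$. Take geometric durations capped at $m$:
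\[
D_{dy}=\theta_y(1-\theta_y)^{d-1}\quad(d<m),\qquad D_{my}=(1-\theta_y)^{m-1}.
\]
Without the cap, the states would form a Markov chain with transition matrix $Q=I+(X-I)\diag(\theta)$. The distribution $Xe_1$ is stationary for $Q$, because $\diag(\theta)Xe_1=c\nu$.

Start at time $0$ from $(1,d)$. The state is $1$ before time $d$ and has distribution $Xe_1$ at time $d$. The cap on a visit that begins at a positive time has no effect before time $m$. Hence $x_d,\dots,x_{m-1}$ is a stationary $Q$-chain. The distribution of $(x_j)_{j\in S}$ therefore depends on $d$ only through $|S\cap[0,d-1]|\in[\ell]$. So at most $\ell$ of the $m$ columns indexed by $(1,d)$ are distinct.
\end{proof}

For part (b) we construct a model in which advancing time by any multiple of $m$ acts like a rational function of $z$ of bounded degree.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\emph{Step 1: the model.} Let
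\[
Z_0=\begin{pmatrix}0&-2&2\\-1&0&-2\\1&2&0\end{pmatrix},\qquad L_0=Z_0+\diag(0,3,-3).
\]
Then $\det Z_0=0$. The matrix $L_0$ has eigenvalues $0,3,-3$, with $L_0\one=0$ and $(5,2,2)L_0=0$.

Let $E\in\R^{n\times3}$ have $x$th row $e_{\min(x,3)}^\top$. Then $E^+$ keeps the first two coordinates and averages the rest, and $E^+E=I$. Put
\[
Z=EZ_0E^+,\qquad \Omega=\diag(0,3,-3,\dots,-3),\qquad L=Z+\Omega .
\]
We have $LE=EL_0$ and $E^+L=L_0E^+$, and $L=-3I$ on $\ker E^+$. So $L$ is diagonalizable and has a simple zero eigenvalue, with right eigenvector $\one$ and positive left eigenvector $\pi^\top=\frac19(5,2,2)E^+$. Hence $(I+\kappa L)^{-1}\to\one\pi^\top$ as $\kappa\to\infty$. Fix $\kappa>0$ such that this inverse exists and has positive entries.

Let $A=I+\kappa\Omega=\diag(a_x)$, and note that $a_2+a_3=2a_1$. For small $\rho>0$, set $h(z)=\sum_{i=0}^{m-1}(\rho z)^i$ and $\tau=h(1)$. Define
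\[
\beta_x=\frac1{a_x-(a_x-1)\tau},\qquad D_x(z)=\beta_x\big[a_x-(a_x-z)h(z)\big],\qquad Y=\diag(\beta)(A+\tau\kappa Z).
\]
Then $D_x(0)=0$ and $D_x(1)=1$. The coefficients are $D_{dx}=\beta_x\rho^{d-1}(1-\rho a_x)$ for $d<m$, and $D_{mx}=\beta_x\rho^{m-1}$. Also $Y\one=\one$, because $\kappa Z\one=(I-A)\one$. As $\rho\to0$ we have $\tau\to1$, $\beta_x\to1$ and $Y\to I+\kappa L$. For small $\rho$, the matrices $D$ and $X=(Y^{-1})^\top$ are therefore column-stochastic and satisfy A1 and A2.

\emph{Step 2: a nilpotent matrix.} Let $c_i=1/(a_i-z)$ and $C=\diag(c_1,c_2,c_3)$. The matrix $CZ_0$ has trace and determinant zero. The sum of its principal $2\times2$ minors is
\[
-2c_1c_2-2c_1c_3+4c_2c_3=-2c_1c_2c_3\,(a_3+a_2-2a_1)=0 .
\]
Thus $(CZ_0)^3=0$. Put $\Delta(z)=\prod_{i=1}^3(a_i-z)$ and
\[
J(z)=\tau\kappa(1-\rho z)\,\Delta(z)\,(A-zI)^{-1}Z .
\]
This is a matrix polynomial of degree at most $3$. Since $(A-zI)^{-1}Z=ECZ_0E^+$, it satisfies $J^3=0$.

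\emph{Step 3: shifts by multiples of $m$.} Each sequence $u$ of Lemma~\ref{lem:seq} satisfies $(Y-D(z))u=0$, that is, $h(z)(A-zI)u=-\tau\kappa Zu$. Let $w=(\rho z)^m$. Multiplying by the matrix polynomial $(1-\rho z)\Delta(z)(A-zI)^{-1}$ gives $\Delta\,(w-1)u=Ju$. Scalar polynomials commute with $J$, so
\[
\Delta^i(w-1)^iu=J^iu\quad(i\ge0),\qquad\text{and in particular}\quad\Delta^3(w-1)^3u=0 .
\]
For every integer $j$, the Laurent polynomial $w^{-j}$ is congruent to $\sum_{i=0}^2\binom{-j}{i}(w-1)^i$ modulo $(w-1)^3$. Consequently
\begin{equation}\label{eq:shift}
\Delta^3z^{-jm}u=R_j(z)u,\qquad R_j=\rho^{jm}\sum_{i=0}^2\binom{-j}{i}\Delta^{3-i}J^i,\qquad\deg R_j\le9 .
\end{equation}

\emph{Step 4: counting dimensions.} Say that a polynomial $\varphi=\sum_i\alpha_iz^i$ \emph{annihilates $f$ on an interval} $\mathcal I\subseteq[m]$ if $\sum_i\alpha_if(x,d+i)=0$ for all $x$ whenever $[d,d+\deg\varphi]\subseteq\mathcal I$. Let $\varphi_k=(1-z)\Delta^{3(k-1)}$, which has degree $9k-8$. We claim that $[m]$ has a partition into at most $k$ intervals, on each of which $\varphi_k$ annihilates all of $W_k$.

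This is clear for $k=1$. Assume it for $k$, and let $g=g_k$. For $d\in[m]$ write $d-g=d'-jm$ with $d'\in[m]$. The map $d\mapsto d'$ is a cyclic rotation of $[m]$. So there is a partition into at most $k+1$ intervals, on each of which $j$ is constant and the map is a translation into one old interval.

Let $f\in W_k$ have sequence $u$. By Lemma~\ref{lem:seq},
\[
f(\cdot,d')=u(1-d'),\qquad (P^gf)(\cdot,d)=(z^{-jm}u)(1-d').
\]
Suppose that $[d,d+\deg\varphi_{k+1}]$ lies in a new interval. By \eqref{eq:shift}, applying $\varphi_{k+1}$ to $P^gf$ at $d$ gives
\[
(\varphi_k\Delta^3z^{-jm}u)(1-d')=(R_j\varphi_ku)(1-d').
\]
The right side is a linear function of the vectors $(\varphi_ku)(1-d'-i)$ with $0\le i\le9$. All of these vanish, because $[d'+i,d'+i+\deg\varphi_k]$ lies in an old interval. Annihilation is a separate linear condition for each $x$, so it passes from $P^gW_k$ to $W_{k+1}$. This proves the claim.

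On each interval, a function in $W_{\ell,x}$ is determined by at most $9\ell-8$ initial values. Hence $\dim W_{\ell,x}\le\ell(9\ell-8)$, and Lemma~\ref{lem:rows} completes the proof.
\end{proof}

\subsection{Analysis of Generic Models}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
The dimension of $W_{k+1,x}$ is at most $m$ and at most $\dim W_k$. It is also at most $g_k+\dim W_{k,x}$, since $(P^gf)(x,d)=f(x,d-g)$ for $d>g$. By induction, $\dim W_{k,x}\le r_k$.

For the lower bound, let $\Theta_r$ be the polytope of stochastic pairs $(X,D)$ whose durations are all at most $r$. Call a pair \emph{$k$-good} if, for every $x$, restriction to $[r_k]$ maps $W_{k,x}$ onto $\R^{r_k}$. This is a lower bound on the ranks of finitely many matrices with entries polynomial in $(X,D)$. So if one point of $\Theta_r$ is $k$-good, then almost every point of $\Theta_{r'}$ is $k$-good, for each $r\le r'\le m$.

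We show by induction that $\Theta_{r_k}$ contains a $k$-good point. Every point is $1$-good. For the inductive step write $r=r_k$, $r'=r_{k+1}$ and $g=g_k$, and take parameters in $\Theta_r$. A chain started at $(x,d)$ with $d\le r'\le r+g$ lies in $[n]\times[r]$ after $g$ steps. Hence
\[
(P^gf)(x,\cdot)\big|_{[r']}=K_x\,f\big|_{[n]\times[r]},
\]
where $K_x$ is an $r'\times nr$ submatrix of $P^g$.

Consider the point of $\Theta_r$ at which $X$ is a single cycle and every duration equals $r$. There the chain moves on $[n]\times[r]$ by a cyclic permutation $\omega$ of order $nr$. After $g$ steps from $(x,d)$, with $d\le r+g$, it is at $\omega^{g+1-d}(x,1)$. These positions are distinct for $d\le r'\le nr$. So every $K_x$ has rank $r'$ at this point, and hence almost everywhere in $\Theta_r$.

Almost every point of $\Theta_r$ is also $k$-good, so that $W_k$ restricts onto all functions on $[n]\times[r]$. A point with both properties is $(k+1)$-good, and it lies in $\Theta_r\subseteq\Theta_{r'}$. This completes the induction. Almost every point of $\Theta_m$ is therefore $\ell$-good, and Lemma~\ref{lem:rows} gives $\rank F_S=nr_\ell$ there.
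\end{proof}

\subsection{Analysis of Non-Resonant Models}

\begin{lemma}\label{lem:cas}
Let $u_1,\dots,u_q$ be linearly independent exponential polynomials. Suppose that no ratio of two distinct bases occurring among them is a root of unity. Then $C(g)=\det[u_i(g-j)]_{i\in[q],\,0\le j<q}$ vanishes for only finitely many $g\in\mathbb N$.
\end{lemma}

\begin{proof}
The bases generate a finitely generated abelian group. Choose a homomorphism $\chi$ from it to $(\R,+)$ whose kernel is the torsion subgroup. By hypothesis, $\chi$ is injective on the bases. Order the monomials $t^a\lambda^t$ lexicographically by $(\chi(\lambda),a)$. After Gaussian elimination, the $u_i$ have distinct leading monomials $t^{a_i}\lambda_i^t$. Let $p_i(t)$, of degree $a_i$, be the coefficient of $\lambda_i^t$ in $u_i$, and put $\xi=\prod_i\lambda_i$. By multilinearity,
\[
C(g)=c(g)\xi^g+\big(\text{terms whose bases $\xi'$ have }\chi(\xi')<\chi(\xi)\big),\qquad c(g)=\det[p_i(g-j)\lambda_i^{-j}].
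\]

We show that the polynomial $c$ is nonzero. Fix $\lambda$ and consider the $k=k_\lambda$ indices with $\lambda_i=\lambda$. Their degrees $a_i$ are distinct. The coefficient of $j^b$ in $p_i(g-j)$ is $(-1)^bp_i^{(b)}(g)/b!$. In the matrix of these coefficients, the minor on columns $b_1<\dots<b_k$ has degree at most $\sum a_i-\sum b_i$ in $g$. For columns $0,\dots,k-1$ this degree is attained, since $\det\big[\binom{a_i}{b}\big]$ is a nonzero multiple of a Vandermonde determinant. This minor therefore dominates all the others. So as $g\to\infty$, the span of the polynomials $j\mapsto p_i(g-j)$ tends to the space of polynomials of degree less than $k$.

The $q$ functions $j^b\lambda^{-j}$ with $b<k_\lambda$ form a basis of solutions of a recurrence of order $q$. They are therefore independent on $0\le j<q$. Independence is an open condition, so $c(g)\ne0$ for large $g$.

No ratio $\xi'/\xi$ is a root of unity. Hence the term $c(g)\xi^g$ cannot cancel identically on an infinite arithmetic progression. The Skolem--Mahler--Lech theorem finishes the proof.
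\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonres}]
Suppose that $\dim W_{k,y}\ge r$ for all $y$, and fix $x$. Let $Y=(X^\top)^{-1}$. There is a $y\ne x$ with $Y_{xy}\ne0$, since otherwise $Xe_x$ would be a multiple of $e_x$, contrary to A1. The functions $f\in W_k$ supported on $\{x,y\}\times[m]$ form a space of dimension at least $2r$.

On this space the map $f\mapsto u_x$ of Lemma~\ref{lem:seq} is injective. Indeed, $u_x=0$ gives $f(x,\cdot)=0$. Row $x$ of $Yu=D(z)u$, evaluated at time $1-d$, then gives $Y_{xy}f(y,d)=0$ for each $d\in[m]$.

We may thus choose $q=\min(2r,m)$ functions $f\in W_k$ whose sequences $u_x$ are independent. These sequences are exponential polynomials whose bases are eigenvalues of $V$. By Lemmas~\ref{lem:seq} and~\ref{lem:cas}, the functions $(P^gf)(x,\cdot)$ are independent for all but finitely many $g$. Excluding these values of $g_k$ for each $x$ gives $\dim W_{k+1,x}\ge\min(2r,m)$. The lower bound follows by induction and Lemma~\ref{lem:rows}.

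For sharpness, let $\Pi=\one\one^\top/n$ and $X=aI+(1-a)\Pi$ with $0<a<1$. Give all states the same duration polynomial $D_0(z)$, with positive coefficients in degrees $1,\dots,m$. Then
\[
P^g=\Pi\otimes P_1^g+(I-\Pi)\otimes P_a^g,
\]
where $P_b$ is the $m\times m$ companion matrix with $\det(I-zP_b)=1-bD_0(z)$. Let $U_1$ be the constants and $U_{k+1}=P_1^{g_k}U_k+P_a^{g_k}U_k$. By induction, $W_{k,x}\subseteq U_k$ for all $x$, and $\dim U_k\le\min(2^{k-1},m)$. This gives the matching upper bound for every schedule.

It remains to choose $(a,D_0)$ so that the model is non-resonant. The eigenvalues of $V$ are the reciprocals of the roots of $\Phi=(1-D_0)(1-aD_0)$. For a root of unity $\zeta\ne1$, the resultant of $\Phi(z)$ and $\Phi(\zeta z)$ is a polynomial on the affine space of pairs $(a,D_0)$ with $\deg D_0\le m$, $D_0(0)=0$ and $D_0(1)=1$. It is nonzero at $a=1$, $D_0=1-\prod_{i=1}^m(1-z/i)$, where $\Phi$ has degree $2m$ and only positive roots. There are countably many $\zeta$, so almost every admissible $(a,D_0)$ gives a non-resonant model.
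\end{proof}

\end{document}
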